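# Finite presentations that make superposition a decision procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rewriting approach to decision procedures, a superposition prover is given the axioms of a theory, and termination is proved one theory at a time. We show that suitable axioms can be constructed uniformly if auxiliary symbols are allowed. Let T be a single-sorted theory over a finite signature whose ground satisfiability problem is decidable. We construct a finite set of clauses from which the standard calculus decides the T-satisfiability of flat ground clauses, provided that one unit clause is added for each input constant. The prover must contract eagerly and use a suitable lexicographic path ordering. The result applies to linear arithmetic.

If T is closed under free extension of finite partial models, the added unit clauses can be dispensed with, even when T is not finitely axiomatizable. Conversely, decidability and this closure property are necessary for a procedure without added clauses whose saturated sets rewrite terms of the theory only by flat ground equations. The main step is a finite axiomatization of acyclicity that superposition can saturate. It gives an explicit, input-independent presentation of acyclic constructors with selectors, without domain closure. The results concern termination, not efficiency.

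## 1. Introduction

A complete first-order theorem prover decides satisfiability in a theory if it halts on the axioms of the theory together with any ground input. This observation underlies the rewrite-based procedures of Armando, Ranise and Rusinowitch [2]. Armando, Bonacina, Ranise and Schulz [1] extended them to records, possibly empty lists and integer offsets. Their method has three stages: a mechanical reduction of the input, flattening, and a proof that the superposition calculus SP generates finitely many clauses.

Two points in [1] raise the question of how far the method reaches. The first is the treatment of integer offsets, which have infinitely many acyclicity axioms sⁱ(x) ≄ x. The prover receives the first n of them, with n computed from the input, so that no single presentation serves all problems. The second is the authors' expectation that full linear arithmetic lies outside the method.

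This paper addresses both points. Theories are single-sorted and have finite signatures, and presentations may use auxiliary symbols. The calculus is unchanged. Strategies contract eagerly and use a lexicographic path ordering (LPO) with a simple condition on the precedence. Inputs are arbitrary finite sets of flat ground clauses. Under these assumptions we prove the following.

- **Decidability suffices.** Every theory with a decidable ground satisfiability problem has a rewrite-based decision procedure. The reduction only adds a unit clause dom(c) for each input constant c (Theorem 1).
- **For a large class, no reduction is needed.** If the theory is also *freely extensible*, one finite presentation works on all flat inputs as they stand. The class contains every decidable theory given by negative clauses and injectivity axioms, however many. The two hypotheses exactly characterize the theories that have a procedure of a natural syntactic kind, which we call *flat* (Theorem 2).
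- **Acyclicity has a finite presentation on which SP halts.** A short explicit set of clauses decides the ground theory of acyclic constructors with selectors, without domain closure (Theorem 3).

The difficulty lies in the last two results. Without a reduction, the presentation must entail every universal consequence of the theory, yet it must not generate them. Our clauses mark the elements at which a structure fails to be free, and run a decision algorithm only on marked elements. One way to fail to be free is to contain a cycle. We detect cycles by a recursive definition that is well founded on terms and becomes a liar paradox along a cycle.

### 1.1 Previous work

Lynch and Morawska [12] gave a sufficient test for termination on a given presentation. Bonacina and Echenim treated recursive data structures by choosing finitely many acyclicity axioms for each input [5], and studied the passage from ground literals to ground clauses [6].

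Kovács, Robillard and Voronkov [11] axiomatized term algebras finitely by means of a subterm predicate. Their decision procedure searches in parallel for proofs of a sentence and of its negation, and does not rely on saturation halting. Other treatments of acyclicity add inference rules to the calculus [4, 14].

Finite axiomatization with auxiliary symbols goes back to Kleene [10] and to Craig and Vaught [9], who were not concerned with termination of proof search. The closest precedent for Theorem 1 is the theorem of Bourgaux, Carral, Krötzsch, Rudolph and Thomazo [7] that existential rules with a terminating chase express all decidable homomorphism-closed queries. Section 3.3 follows their plan of enumerating the input and simulating a Turing machine. In their relational setting, the input facts identify the relevant elements. With total functions this is no longer so, and Section 3.4 supplies the missing mechanism. Packing several conditions into one equation, as we do in Section 3.2, is a known device; see [8].

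## 2. Background

Equality ≃ is the only predicate, and ⋈ stands for ≃ or ≄. Other predicates are represented by functions. Throughout, Σ is a finite signature and T is a possibly infinite set of Σ-sentences.

Inputs may contain *free constants* c, d and *free function symbols* h of positive arity. Presentations may contain *auxiliary* symbols, which never occur in inputs. A literal is *flat* if it has one of the forms

c ⋈ d,  f(c̄) ⋈ d,  h(c̄) ≃ d,

where f ∈ Σ may be nullary. A *problem* is a finite set of clauses of flat literals. Clausification and naming of subterms turn any ground formula into an equisatisfiable problem. We call T *decidable* if T-satisfiability is decidable for finite sets of ground literals over Σ and free constants.

We use the calculus SP of [1], with the standard ordering conditions [13]. Superposition and paramodulation derive

(C ∨ D ∨ l[t] ⋈ r)σ from C ∨ l[u′] ⋈ r and D ∨ u ≃ t,

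where u′ is not a variable, σ is the most general unifier of u and u′, uσ ⋠ tσ and l[u′]σ ⋠ rσ. The other expansion rules are reflection and equational factoring. Expansion acts only on maximal literals.

The contraction rules are:

- subsumption, including subsumption of variants;
- deletion of clauses containing a literal t ≃ t;
- simplification of C[lσ] to C[rσ] by a unit l ≃ r, when lσ ≻ rσ and C[lσ] ≻ (l ≃ r)σ.

The last inequality holds whenever the clause contains a term greater than lσ. We also count the merging of duplicate literals as contraction.

**Definition 1.** An *eager strategy* alternates two phases, starting with the first.

1. Apply contraction rules, in any order, until none applies.
2. Add the conclusions of one or more expansion inferences from the current set that have not been performed before, up to renaming.

It halts after a contraction phase if the empty clause □ is present or no new inference remains.

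Each contraction phase is finite, since every step removes a clause or replaces it by a smaller one. A halting derivation is fair, so the completeness theorem for superposition applies in the following form.

**Fact** ([3, 13]). Suppose that an eager strategy, using an LPO with a total precedence, halts on S₀ with final set N. Then N is equivalent to S₀, and S₀ is unsatisfiable if and only if □ ∈ N. If □ ∉ N, the ground terms modulo some convergent ground rewrite system R form a model of N. Each rule of R is an instance lθ → rθ of a maximal literal l ≃ r of a clause of N, with l ⋠ r. This remains true after adding countably many new constants, in a well-ordered sequence, at the top of the precedence.

## 3. The presentations

### 3.1 Freely extensible theories

Let X be a finite subset of a Σ-structure, and regard its elements as free constants. The *diagram* Δ(X) is the set of true literals c ⋈ d and f(c̄) ⋈ d over X, with f ∈ Σ.

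The *free completion* F(X) is the algebra of Σ-terms over X and countably infinitely many new generators, modulo the equations of Δ(X). The rules f(c̄) → d given by these equations terminate and do not overlap. We therefore identify F(X) with the set of irreducible terms. It is countably infinite, and X has the same diagram in F(X) as before.

**Definition 2.** T is *freely extensible* if, for every finite subset X of a model of T, the algebra F(X) embeds in a model of T.

**Lemma 1.** T is freely extensible if each of its axioms is of one of the following kinds:

1. a clause with only negative literals;
2. an injectivity axiom f(x̄) ≄ f(ȳ) ∨ xᵢ ≃ yᵢ;
3. a clause of literals p(x̄) ⋈ tt and x ≃ y in which every variable occurs in a negative literal. Here tt ∈ Σ is a constant and each p has positive arity.

*Proof.* Let X be a finite subset of a model A of T. We show that F(X) satisfies each axiom.

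For the first kind, there is a homomorphism F(X) → A. It would map a falsifying assignment to a falsifying assignment.

For the second, suppose that f(s̄) and f(t̄) have the same value in F(X). Either both terms are irreducible, and then s̄ = t̄, or both reduce to an element of X. In the latter case s̄ and t̄ lie in X, and the equation holds in A.

For the third, p(s̄) equals tt in F(X) only if both reduce to an element of X. A falsifying assignment therefore lies in X, as does the value of tt. It falsifies the clause in A as well. □

The first two kinds include the acyclicity and injectivity axioms to which [1] reduces integer offsets. The third includes relational axioms such as transitivity and antisymmetry. Commutativity is an example of a theory that is not freely extensible.

### 3.2 Repetition tests and rules

All symbols introduced from now on are auxiliary, except for the selectors of Section 3.5. A term t written in place of a literal abbreviates t ≃ ⊤. Lists are built from nil and the binary symbol ::. The following clauses test a list for repeated entries.

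- (T1) rep(x::w) ≃ mem(x, w, rep(w))
- (T2) mem(x, y::w, z) ≃ eq(x, y, mem(x, w, z))
- (T3) mem(x, nil, z) ≃ z
- (T4) mem(x, w, ⊤) ≃ ⊤
- (T5) eq(x, y, ⊤) ≃ ⊤
- (T6) eq(x, x, z) ≃ ⊤
- (T7) eq(x, y, z) ≃ z ∨ x ≃ y
- (T8) rep(nil) ≄ ⊤

In a model of these clauses, a finite list ℓ of distinct elements satisfies

rep(ℓ) = rep(nil) ≠ ⊤.  (1)

This follows from (T1)–(T3), (T7) and (T8). The remaining clauses let contraction delete a clause when a list in it has a repeated entry.

To obtain forward reasoning without a selection function, we write some axioms as *rules*. The rule

s₁ ≃ t₁, …, sₖ ≃ tₖ ⇒ H

stands for the clause

γ(s₁, …, sₖ, x̄) ≄ γ(t₁, …, tₖ, x̄) ∨ H.

Here x̄ lists all variables of the rule, and γ is a symbol used for this rule only. We call the first literal the *guard* and H the *head*. The clause entails the implication expressed by the rule, and is equivalent to it if γ is injective.

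### 3.3 Checking the marked elements

Assume that T is decidable. We identify natural numbers with numerals built from 0 and succ.

An *n-diagram* is a set of literals over n constants, referred to by the indices 0, …, n−1. It states that they are distinct, and it contains exactly one of f(ī) ≃ j and f(ī) ≄ j for each f ∈ Σ, ī and j. Its *code* lists these last literals in a fixed order. The empty code is end. The terms f⁺(ī, j, p) and f⁻(ī, j, p) prefix a positive and a negative literal, respectively, to p. We call end, f⁺ and f⁻ *code symbols*.

Fix a finite set M of rewrite rules l → r, applied only at the root, with these properties:

- Var(r) ⊆ Var(l), the term l is not a variable, and its root is not a code symbol;
- for each n, finitely many terms are reachable from start(n);
- the reachable terms with a code symbol at the root are exactly the codes of the T-unsatisfiable n-diagrams.

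To obtain M, take a nondeterministic Turing machine that chooses an n-diagram, decides its satisfiability, and prints its code if it is unsatisfiable. Its computation tree is finite. Represent configurations by terms state(left, right), so that transitions become root rewrite rules. An initial loop copies the numeral to the tape. A final loop reads the output backwards and builds the code in finitely many extra argument positions. The last rule discards everything except the code.

In the next group of axioms, f ranges over Σ, and at(v, ī, x̄) abbreviates one condition at(v, iₑ, xₑ) for each argument position e of f.

- (C1) env(0, nil)
- (C2) env(k, v), dom(x) ⇒ env(succ(k), x::v) ∨ rep(x::v)
- (C3) env(succ(k), x::v) ⇒ at(x::v, k, x)
- (C4) env(k, y::v), at(v, i, x) ⇒ at(y::v, i, x)
- (C5) env(k, v) ⇒ run(start(k), v)
- (C6) run(l, v) ⇒ run(r, v), for each l → r in M
- (C7) run(f⁺(ī, j, p), v), at(v, ī, x̄), at(v, j, y), f(x̄) ≃ y ⇒ run(p, v)
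- (C8) run(f⁻(ī, j, p), v), at(v, ī, x̄), at(v, j, y) ⇒ run(p, v) ∨ f(x̄) ≃ y
- (C9) run(end, v) ⇒ □

Let **Check(T)** consist of (T1)–(T8) and (C1)–(C9). An element a of a model is *marked* if dom(a) = ⊤.

**Lemma 2.** In a model of Check(T), every finite set of marked elements has a T-satisfiable diagram.

*Proof.* Let b₀, …, bₙ₋₁ be distinct marked elements, and put v = bₙ₋₁::…::b₀::nil. By (1) and (C1)–(C4), env(n, v) holds, and so does at(v, i, bᵢ) for each i < n.

Suppose that their diagram is T-unsatisfiable, and let p be its code. Then run(p, v) holds by (C5) and (C6). Each literal in p is true of the bᵢ, so (C7) and (C8) remove these literals one at a time. We obtain run(end, v), contradicting (C9). □

### 3.4 Marking the elements that are not free

Below, f and g range over Σ, and i ranges over the argument positions of f.

- (M1) f(x̄) ≃ z, dom(z) ⇒ dom(xᵢ)
- (M2) f(x̄) ≃ z, g(ȳ) ≃ z ⇒ dom(z), for f ≠ g
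- (M3) f(x̄) ≃ z, f(ȳ) ≃ z ⇒ xᵢ ≃ yᵢ ∨ dom(z)
- (M4) q(f(x̄), xᵢ::w, u) ≃ q(xᵢ, w, u) ∨ rep(xᵢ::w) ∨ rep(u) ∨ dom(xᵢ)
- (M5) q(f(x̄), nil, xᵢ::w) ≃ neg(q(xᵢ, w, xᵢ::w)) ∨ rep(xᵢ::w) ∨ dom(xᵢ)
- (M6) neg(neg(y)) ≃ y
- (M7) neg(y) ≄ y

Let **Free(T)** consist of Check(T) and (M1)–(M7).

The function q descends from its first argument along the path given by its second. When the path is exhausted, q reloads it from the third argument and negates the result. For example, suppose that s(a) = b and s(b) = a, with a and b distinct and unmarked. For u = b::a::nil, the axioms give

q(a, nil, u) = neg(q(b, a::nil, u)) = neg(q(a, nil, u)),

which contradicts (M7).

Call a a *child* of b if b = f(…, a, …) for some f ∈ Σ and some other arguments.

**Lemma 3.** In a model of (T1)–(T8) and (M4)–(M7), the child relation has no cycle of unmarked elements.

*Proof.* Take a shortest such cycle b₀, …, bₖ = b₀, where bⱼ₊₁ is a child of bⱼ. Put wⱼ = bⱼ₊₁::…::bₖ::nil and u = w₀. These lists have distinct entries. Hence all rep and dom literals in the following instances are false. By (M5),

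q(b₀, nil, u) = neg(q(b₁, w₁, u)).

By (M4), q(bⱼ, wⱼ, u) = q(bⱼ₊₁, wⱼ₊₁, u) for 1 ≤ j < k. Since bₖ = b₀ and wₖ = nil, this contradicts (M7). □

**Lemma 4.** If T is decidable and freely extensible, the Σ-reduct of every model of Free(T) embeds in a model of T.

*Proof.* Let Y be a finite subset of the model, and let X be its set of marked elements. By Lemma 2 and free extensibility, F(X) embeds in a model of T. By compactness, it suffices to find an injection φ: Y → F(X) that preserves all true equations f(ā) = b among elements of Y.

By (M2) and (M3), an unmarked element equals f(ā) for at most one pair (f, ā). By Lemma 3, we may use recursion along the child relation on Y∖X. Let φ be the identity on X. For b ∈ Y∖X, put φ(b) = f(φ(ā)) if b = f(ā) with ā in Y. If there is no such expression, let φ(b) be a new generator, a different one for each b.

The term f(φ(ā)) is irreducible. Indeed, its arguments are irreducible, and if they all lie in X, then ā lies in X while f(ā) does not. Induction on terms now shows that φ is injective.

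An equation f(ā) = b with b ∉ X is preserved by construction. If b ∈ X, then ā lies in X by (M1), so the equation belongs to Δ(X) and holds in F(X). □

### 3.5 Acyclic constructors with selectors

Suppose that Σ contains a symbol of positive arity. For each f ∈ Σ and each argument position i, take a new unary *selector* π. Problems may use selectors in the same way as free function symbols. The theory **Tree** has these axioms:

- the selector axioms π(f(x̄)) ≃ xᵢ;
- f(x̄) ≄ g(ȳ), for distinct f, g ∈ Σ;
- t ≄ x, for every Σ-term t that properly contains x.

Let **FinTree** consist of the selector axioms, (T1)–(T8), (M2) and (M4)–(M7), with all dom literals erased. It contains no machine simulation. The proof of Lemma 3, with no element marked, shows that every model of FinTree is a model of Tree.

### 3.6 Interpreting the auxiliary symbols

**Lemma 5.** Let A be a countably infinite structure for the non-auxiliary symbols.

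1. If every finite subset of D ⊆ A has a T-satisfiable diagram, then A expands to a model of Check(T) whose set of marked elements is D.
2. If this holds with D = A, then A expands to a model of Free(T).
3. If A is a model of Tree, then it expands to a model of FinTree.

*Proof.* The axioms are well sorted for six sorts. We interpret each by a countably infinite set:

- elements, by A;
- lists, by the finite lists over A;
- truth values, by a set containing distinct values ⊤ and ⊥;
- machine terms, including numerals and codes, by the ground terms over their symbols;
- values of the symbols γ, by any countably infinite set;
- values of q, by the nonzero integers.

Transporting the operations along bijections between these sets and A gives a single-sorted expansion. It therefore suffices to construct a sorted one.

Make each γ injective. Let rep(w) be ⊤ if w has a repetition, and ⊥ otherwise. Let mem(x, w, z) be ⊤ if x occurs in w, and z otherwise. Let eq(x, y, z) be ⊤ if x = y, and z otherwise. Then (T1)–(T8) hold.

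For part 1, let dom hold exactly on D. For v = bₙ₋₁::…::b₀::nil, define the other predicates as follows:

- env(k, v) holds if k = n and the bᵢ are distinct elements of D;
- at(v, i, x) holds if i is a numeral less than n and x = bᵢ;
- run(t, v) holds if env(n, v) holds and either t is reachable from start(n), or t results from a reachable code by removing an initial segment of literals true of the bᵢ.

Axioms (C1)–(C8) follow from these definitions. For (C6), recall that no rule of M applies to a code. If run(end, v) held, the entries of v would have a T-unsatisfiable diagram. Thus (C9) holds too.

For part 2, put neg(y) = −y and choose q arbitrarily. Each of (M1)–(M5) has a true dom literal.

For part 3, again put neg(y) = −y. Form a graph on triples (b, w, u). Whenever a is a child of b, include the edges

(b, a::w, u) → (a, w, u) and (b, nil, a::w) → (a, w, a::w).

Every vertex has at most one outgoing edge, and acyclicity of A excludes directed cycles. The underlying undirected graph is therefore a forest. We can give q values ±1 that agree along edges of the first kind and differ along edges of the second. This satisfies (M4) and (M5) without their dom literals. The remaining axioms of FinTree hold because A is a model of Tree. □

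## 4. Termination

**Definition 3.** An LPO with a total precedence, comparing arguments from left to right, is *good* if:

- the symbols γ are the greatest, and q is next;
- rep > mem > eq;
- ⊤ is least, and the free constants are smaller than all other symbols except ⊤.

We repeatedly use the following property of an LPO:

(∗) If the root of s is greater than every function symbol in t, and Var(t) ⊆ Var(s), then s ≻ t.

Under a good LPO, in (T1)–(T7), (M4)–(M7) and the selector axioms, the left side of the first literal is greater than every other side of a literal in the clause. For (M4) and (M5), this uses f(x̄) ≻ xᵢ in the first argument of q.

Fix a good LPO, one of the presentations Check(T), Free(T) and FinTree, and a problem S with m free constants. In this section, *constant* means one of these m symbols. A *list* is a term c₁::…::cₖ::e, of length k. It is *closed* if e = nil and *open* if e is a variable. In axioms and partial instances of (C2), the first entry may also be a variable.

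### 4.1 The classes of clauses

**Test terms.** Ground test terms are ⊤, rep(ℓ), mem(c, ℓ, B) and eq(c, d, B), where ℓ is a closed list and B is a ground test term. Their weights are

ω(⊤) = 0,  ω(rep(ℓ)) = (|ℓ|+1)²,

ω(mem(c, ℓ, B)) = |ℓ| + 1 + ω(B),  ω(eq(c, d, B)) = 1 + ω(B).

Applying (T1)–(T7) from left to right does not increase the weight. Neither does changing a constant or replacing a test subterm by ⊤.

We call rewriting by (T1)–(T3) *unfolding*, and write U(ℓ) for the complete unfolding of rep(ℓ). For any two entries cᵢ and cⱼ of ℓ with i < j, the term U(ℓ) contains a subterm eq(cᵢ, cⱼ, …). This holds for open lists too.

**Ground literals.** Let W be the finite set of terms reachable from start(n) for n ≤ m, together with the suffixes of reachable codes. For FinTree, let W be empty. The *admissible atoms* are the terms

dom(c),  env(|ℓ|, ℓ),  at(ℓ, i, c),  run(t, ℓ),

where ℓ is closed, |ℓ| ≤ m, i < |ℓ| and t ∈ W. Changing a constant preserves admissibility.

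Let G be the finite set consisting of:

- the flat literals over Σ, the selectors and the symbols of S;
- the literals A ≃ ⊤, with A admissible;
- the literals B ⋈ ⊤, with B a ground test term of weight at most (4m+1)².

**Rule clauses.** A *rule clause* is obtained from the clause of a rule by a sequence of these operations:

- (a) instantiate the clause so that a condition atom becomes admissible, and replace that atom by ⊤;
- (b) instantiate the arguments of an occurrence of f ∈ Σ by constants, and replace that term by a constant;
- (c) replace an occurrence of a constant by another constant;
- (d) add a literal of G.

For (C2), the test literal is kept unfolded. We require it to be U(ℓ) ≃ ⊤, where ℓ has no repeated entry and differs from the list in the head atom only in its constants.

**Parity.** Interpret lists in the set {closed, open}, with nil closed and x::w having the value of w. Give q(x, w, u) the value

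- 1, if w is open;
- 0, if w is closed and u is open;
- ∞, if both are closed.

Let neg exchange 0 and 1 and fix ∞. We call this the *parity algebra*. The first equations of (M4), (M5) and (M6) are identities in it. In (M5), for example, both sides have value ∞ if w is closed, and value 0 if w is open.

**q-clauses.** A *q-clause* has the form s ⋈ t ∨ C, with C nonempty. Its *main literal* is s ⋈ t. It must satisfy four conditions.

- (q1) Both s and t have the form negᵃ(q(c, ℓ, ℓ′)), with a ≤ 2 and lists of length at most m.
- (q2) Each of s and t contains every variable of the clause.
- (q3) Every literal of C is in G or has the form U(ℓ) ≃ ⊤, with ℓ open and of length at most m. For every open list in the main literal, C has such a literal whose list is at least as long and ends in the same variable.
- (q4) In the parity algebra, s = t is an identity if the main literal is positive, and s = neg(t) is an identity if it is negative.

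### 4.2 The case analysis

**Lemma 6.** At the end of each contraction phase of an eager derivation from the presentation and S, either □ is present or every clause belongs to one of these classes:

- (i) the axioms (T1)–(T7), the selector axioms, and (M4)–(M7) with their tests unfolded;
- (ii) ground clauses with all literals in G;
- (iii) rule clauses;
- (iv) q-clauses.

*Proof.* The proof is by induction on the number of phases. The initial clauses belong to the classes once their tests are unfolded. We first examine expansion inferences from clauses in the classes, and then the contraction phase.

By (∗), the guard is the only maximal literal of a rule clause, and the main literal is the only maximal literal of a q-clause. In particular, rule clauses are never used to rewrite. No inference rewrites from a variable or from ⊤.

Call a conclusion *trivial* if it contains a literal t ≃ t that no simplification can alter. Such a clause is deleted in the next phase.

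*Superposition and paramodulation.* We distinguish cases by the term u that is replaced.

1. **u is a constant, or its root is another non-auxiliary symbol.** The left side of a selector axiom unifies only with that of the same axiom, which gives a trivial conclusion. Otherwise the rewriting equation is flat and belongs to a clause of class (ii).

   Rewriting into class (ii) or into a selector axiom gives class (ii). Rewriting into a rule clause performs (b) or (c), followed by (d). Rewriting into a q-clause changes a constant in its main literal. Rewriting into (M4) or (M5) instantiates x̄ by constants and replaces f(x̄) by a constant. We call the conclusions of these last two kinds *new q-clauses*.

2. **The root of u is dom, env, at or run.** Then u is an admissible atom, and the rewriting premise is in class (ii). Rewriting into class (ii) gives a trivial conclusion. Rewriting into a rule clause performs (a) and (d). No other clause has such a term in a maximal literal.

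3. **The root of u is rep, mem or eq.** Both premises are among (T1)–(T7) and class (ii). If one is ground, the conclusion is in class (ii): weights do not increase, and (T7) contributes only an equation between constants.

   Inferences among (T1)–(T7) give trivial conclusions, with one exception. The overlap of (T2) and (T4) gives

   eq(x, y, mem(x, w, ⊤)) ≃ ⊤,  (2)

   which (T4) simplifies to a variant of (T5).

4. **The root of u is q or neg.** Both premises are among (M4)–(M7) and class (iv).

   The left sides of (M4) and (M5) do not unify with any term of a q-clause, where the first argument of q is always a constant. They do not unify with one another either. An overlap between two instances of (M4), or two of (M5), identifies the two chosen children and gives a trivial conclusion.

   Inferences between (M6) and itself or (M7) give a trivial conclusion or a variant of (M7). Every other inference has a q-clause as a premise. Its conclusion is also called a new q-clause.

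In a new q-clause, both sides of the main literal have the form negᵃ(q(c, ℓσ, ℓ′σ)). Here σ is the unifier, and ℓ and ℓ′ come from the main literals of the premises, up to a change of constants. The other literals are the σ-instances of the other literals of the premises, and there is at least one. The equation used for rewriting has the same variables on both sides and preserves values in the parity algebra. Thus (q2) and (q4) hold. We establish (q1) and (q3) after contraction.

*Equational factoring.* In classes (i) and (iv), an eligible side of the maximal literal does not unify with a side of another literal. In class (iii), the maximal literal is negative. Factoring therefore applies only to class (ii), and its conclusion stays in that class.

*Reflection.* Reflection preserves class (ii) and does not apply to class (i).

For reflection on a rule clause, every condition atom must already have been replaced by ⊤. In the rules (C2)–(C9), all variables occur in condition atoms, so the head is ground. Inspection of the rules shows that admissible conditions give a head with literals in G. For (C2), this uses the absence of repetitions, which bounds the length of the new list by m. For (C6)–(C8), it uses the definition of W.

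In (M1), the variable z has become a constant. Hence f(x̄) must have been replaced by a constant, and the head is in G. In (M2) and (M3), reflection fails if exactly one of the two Σ-terms has been replaced. If both have been replaced, the head becomes ground with literals in G. If neither has been replaced, reflection fails for (M2) and produces xᵢ ≃ xᵢ for (M3). So reflection on a rule clause gives class (ii) or a trivial conclusion.

Now consider reflection on a q-clause s ≄ t ∨ C, with unifier σ. By (q4), sσ = neg(sσ) is an identity in the parity algebra. Assign *open* to all remaining variables. The only fixed point of neg is ∞, so both lists in sσ must be closed. By (q2), Cσ is ground.

The unifier solves two equations between lists of length at most m, in at most two variables. It therefore binds variables to lists of length at most 3m. Each newly instantiated test term in Cσ is a partial unfolding of rep(ℓ), with |ℓ| ≤ 4m. Its weight is at most (4m+1)², and Cσ is in class (ii).

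*Contraction.* By the preceding analysis, the only units available for simplification during the phase are:

- flat equations;
- ground equations t ≃ ⊤ belonging to G;
- (T1)–(T6), (M6), the selector axioms, and (2).

These preserve class (ii). They cannot simplify (T1)–(T6) or (M6), which remain present, up to variants, unless □ has been derived. Apart from the test literal of (C2), they act on a rule clause by (a)–(c), by changing its added literals within G, or by making it trivial.

At the end of the phase, the flat unit equations entail all flat unit equations used during it. No left side of one is reducible by another, since otherwise simplification would apply. They therefore form a convergent ground system. In particular, irreducible constants that are equal modulo these equations are identical.

**Claim.** Suppose that a clause with a guard or a main q-literal contains B ≃ ⊤, where B is a partial unfolding of rep(ℓ). If the clause survives the phase, this literal becomes U(ℓ′) ≃ ⊤, where ℓ′ results from ℓ by normalizing constants and has no repeated entry.

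To prove the claim, note that the guard or main literal contains a term greater than B. Simplification is thus permitted at every position of B. Each step unfolds B, changes a constant, or replaces a test subterm by ⊤.

Once ⊤ occurs in the test term, it remains there. Axioms (T4) and (T5) then apply until the whole term is ⊤, and the clause is deleted. In a surviving clause, therefore, only unfolding and changes of constants have taken place. The final term is U(ℓ′), because each constant has a unique normal form. A repeated entry would make (T6) applicable. This proves the claim.

The claim gives the required form of the test literal in rule clauses from (C2).

Finally, consider a surviving new q-clause. Axiom (M6) reduces each exponent a to at most 2, since it always applies below the root. Apply the claim to every literal U(ℓ)σ ≃ ⊤ inherited from an open list ℓ. It shows that |ℓσ| ≤ m and that the literal takes the form required in (q3). If ℓσ is closed, the literal belongs to G.

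Each list in the new main literal comes from a closed list of a premise or from an open one. In the first case its length is unchanged. In the second, it is no longer than the corresponding test list ℓσ, and has the same end. This correspondence is supplied by (q3), and holds for (M4) and (M5) by inspection. Hence (q1) and (q3) hold. Simplification preserves (q2) and (q4), which completes the induction. □

**Lemma 7.** Every eager strategy with a good LPO halts on any problem together with Check(T), Free(T) or FinTree. The same holds if unit clauses dom(c) are added for constants of the problem.

*Proof.* The units dom(c) are in class (ii), so Lemma 6 applies to them too.

Up to renaming and duplicate literals, each of the four classes is finite. For rule clauses, every variable is instantiated at most once, by a constant or a subterm of an admissible atom. For q-clauses, there are at most two variables, and all lists have bounded length.

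Only finitely many expansion inferences have premises in these classes. An eager strategy performs none of them twice. □

## 5. Rewrite-based decision procedures

For a problem S, let Dom(S) consist of the unit clauses dom(c), one for each free constant of S.

**Theorem 1.** Let T be a decidable theory over a finite signature. For every problem S, the set Check(T) ∪ S ∪ Dom(S) is satisfiable if and only if T ∪ S is. Every eager strategy with a good LPO halts on this set, and so decides the T-satisfiability of S.

*Proof.* Termination is Lemma 7.

Suppose that Check(T) ∪ S ∪ Dom(S) has a model, and let X be the set of values of the free constants. By Lemma 2, X occurs with the same diagram in a model of T. Interpret each free function symbol as before whenever its arguments and value lie in X, and arbitrarily elsewhere. Every flat literal that was true remains true. We obtain a model of T ∪ S.

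Conversely, take a model of T ∪ S, and define X in the same way. Pass to a countable substructure containing X. If it is finite, extend it arbitrarily to a countably infinite structure. This preserves S and the diagrams of all subsets of X. Lemma 5(1), with D = X, gives the required model. □

Theorem 1 applies, for example, to linear integer arithmetic, linear real arithmetic and real closed fields, with the order represented by its characteristic function.

The clauses Check(T) constrain only marked elements. We now turn to presentations that express the theory on all elements.

**Definition 4.** A *flat procedure* for T is a finite set P of clauses over Σ and auxiliary symbols such that, for every problem S, there is an LPO with a total precedence for which:

1. P ∪ S is satisfiable if and only if T ∪ S is;
2. every eager strategy halts on P ∪ S;
3. in each final set, if l ≃ r is a maximal literal, l ⋠ r, and l contains no auxiliary symbol, then l ≃ r is flat.

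The third condition says that terms of the theory are rewritten only by flat ground equations. It does not restrict the rewriting of terms that contain auxiliary symbols.

**Theorem 2.** A theory T over a finite signature has a flat procedure if and only if it is decidable and freely extensible. In that case Free(T) is a flat procedure, and every good LPO may be used.

*Proof.* (⇐) Lemma 7 gives termination. The classes in Lemma 6 satisfy condition 3, since Free(T) contains no selector axioms.

Suppose that Free(T) ∪ S has a model. By Lemma 4, its Σ-reduct embeds in a model of T. Extending the free function symbols arbitrarily gives a model of T ∪ S.

Conversely, suppose that T ∪ S has a model, and let X be the set of values of the free constants. Interpret the free function symbols on F(X) as in the proof of Theorem 1. Then F(X) satisfies S. It is countably infinite and embeds in a model of T, so all its finite diagrams are T-satisfiable. By Lemma 5(2), it expands to a model of Free(T).

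(⇒) Let P be a flat procedure. To decide a problem, run an eager strategy in parallel for each of the finitely many total precedences on its symbols and those of P. Some run halts, and every halting run gives the correct answer. Thus T is decidable.

Let X be a finite subset of a model of T. Run the procedure on Δ(X), regarded as a set of unit clauses. The final set does not contain □. Add countably many new constants, and let R be the rewrite system given by the Fact in Section 2. Its model A satisfies P ∪ Δ(X).

By condition 3, every rule of R whose left side has no auxiliary symbol is a flat equation over X. This equation is true in A, and Δ(X) contains either it or its negation. It therefore belongs to Δ(X).

Consequently, Σ-terms over X and the new constants are rewritten only by equations of Δ(X). Since R is convergent, two such terms are equal in A exactly when they are equal modulo those equations. So F(X) embeds in A.

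Every finite part of the diagram of F(X) is now a problem satisfiable together with P. By condition 1, it is T-satisfiable. By compactness, F(X) embeds in a model of T. □

**Corollary.** Every decidable theory over a finite signature whose axioms are of the three kinds in Lemma 1 has a flat procedure. The set of axioms may be infinite.

**Theorem 3.** For every problem S, the set FinTree ∪ S is satisfiable if and only if Tree ∪ S is. Every eager strategy with a good LPO halts on FinTree ∪ S.

*Proof.* Every model of FinTree is a model of Tree, by Section 3.5.

Conversely, a model of Tree ∪ S has a countable substructure that is again a model, because all the axioms are universal. This substructure is infinite by acyclicity. By Lemma 5(3), it expands to a model of FinTree. Termination is Lemma 7. □

For Σ = {s}, Theorem 3 replaces the input-dependent sets of acyclicity axioms used for integer offsets in [1] by one fixed set of clauses. Their elimination of the predecessor symbol is applied as before.

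## 6. Discussion

With auxiliary symbols and the marking of input constants, the existence of a rewrite-based procedure imposes no condition on a theory beyond decidability. For freely extensible theories, the axioms can do the marking themselves. The resulting presentation also has the expected meaning outside ground problems: by Lemmas 4 and 5, its models embed in models of the theory, and every countably infinite model of the theory expands to one of its models.

These are termination results. The number of clauses allowed by Lemma 6 is at least doubly exponential in the number of input constants. Theorem 1 simulates an existing decision algorithm and offers no reason to replace a dedicated arithmetic solver. The presentation FinTree is small and needs no simulation, but we have not evaluated it experimentally. Eager contraction is essential to our termination proof, because it removes clauses whose lists have grown too long.

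Two questions are left open here. The first is whether Theorem 3 extends to datatypes with a domain closure axiom. The second is to characterize the theories that need no reduction when condition 3 of Definition 4 is dropped. Selector axioms already show that this class contains theories that are not freely extensible.

## References

1. A. Armando, M. P. Bonacina, S. Ranise and S. Schulz. New results on rewrite-based satisfiability procedures. *ACM Transactions on Computational Logic* 10(1), 2009. arXiv:cs/0604054.
2. A. Armando, S. Ranise and M. Rusinowitch. A rewriting approach to satisfiability procedures. *Information and Computation* 183(2), 2003.
3. L. Bachmair and H. Ganzinger. Rewrite-based equational theorem proving with selection and simplification. *Journal of Logic and Computation* 4(3), 1994.
4. J. C. Blanchette, N. Peltier and S. Robillard. Superposition with datatypes and codatatypes. *IJCAR*, 2018.
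5. M. P. Bonacina and M. Echenim. Rewrite-based satisfiability procedures for recursive data structures. *Electronic Notes in Theoretical Computer Science* 174(8), 2007.
6. M. P. Bonacina and M. Echenim. On variable-inactivity and polynomial T-satisfiability procedures. *Journal of Logic and Computation* 18(1), 2008.
7. C. Bourgaux, D. Carral, M. Krötzsch, S. Rudolph and M. Thomazo. Capturing homomorphism-closed decidable queries with existential rules. *KR*, 2021. arXiv:2107.07811.
8. K. Claessen and N. Smallbone. Efficient encodings of first-order Horn formulas in equational logic. *IJCAR*, 2018.
9. W. Craig and R. L. Vaught. Finite axiomatizability using additional predicates. *Journal of Symbolic Logic* 23(3), 1958.
10. S. C. Kleene. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. *Memoirs of the American Mathematical Society* 10, 1952.
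11. L. Kovács, S. Robillard and A. Voronkov. Coming to terms with quantified reasoning. *POPL*, 2017. arXiv:1611.02908.
12. C. Lynch and B. Morawska. Automatic decidability. *LICS*, 2002.
13. R. Nieuwenhuis and A. Rubio. Paramodulation-based theorem proving. In *Handbook of Automated Reasoning*, vol. I, 2001.
14. S. Robillard. An inference rule for the acyclicity property of term algebras. *Proceedings of the 4th Vampire Workshop*, EPiC Series in Computing 53, 2018.
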